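# Variational inequalities for strongly inverse-monotone operators are PPAD-hard in $\ell_p^N$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Song proved convergence of a two-step projection method for inverse-monotone operators that have a zero in the constraint set. We show that without such a zero the associated variational inequality is hard even for affine data. Let $C$ and $E$ be affine subspaces of $\ell_p^N$, where $1<p<\infty$, $p\ne2$ and $N$ is part of the input. Let $J$ be the duality mapping and $\Pi_E$ the generalized projection. The operator $J-J\Pi_E$ is strongly inverse-monotone, and approximately solving its variational inequality on $C$ is PPAD-hard. The same holds for Bregman projections defined by sums of $N$ copies of any nonquadratic, differentiable, strictly convex, supercoercive function on $\mathbb R^d$. In $\ell_p^N$ with $N$ large, the product $\Pi_C\Pi_E$ can approximate any $C^1$ map on a compact set, after a change of coordinates. An entropic version shows that the multiplicative algebraic reconstruction technique need not approach a limit cycle on an inconsistent system.

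**Keywords** Inverse-monotone operators · Variational inequality · Bregman projection · Inconsistent constraints · PPAD

**Mathematics Subject Classification (2020)** 47J20 · 47J25 · 65K15 · 68Q17

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a reflexive Banach space $X$, and let $A\colon X\to X^*$. We study the variational inequality

$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\text{for all } y\in C,\tag{1.1}$$

whose solution set is written $VI(C,A)$.

Given a suitable convex function $g$, with conjugate $g^*$ and Bregman projection $\Pi_C$, Butnariu and Resmerita [6] iterate $\Pi_CA_\alpha$, where

$$A_\alpha x=g^{*\prime}(g'(x)-\alpha Ax),\qquad \alpha>0.\tag{1.2}$$

For $g=\frac12\|\cdot\|^2$, Li and Song [16] analysed the two-step version

$$\begin{cases}x_0,x_1\in C,\\ z_n=g^{*\prime}\big((1-\beta_n)g'(A_\alpha x_n)+\beta_ng'(A_\alpha x_{n-1})\big),\\ x_{n+1}=\Pi_Cz_n,\quad n=1,2,\dots,\end{cases}\tag{1.3}$$

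with $\beta_n\in[0,1)$. They call $A$ *strongly inverse-monotone* if

$$\langle Ax-Ay,A_\alpha x-A_\alpha y\rangle\ge0\tag{1.4}$$

for all $x,y$ in the set considered. In the language of [2], $A_\alpha$ is $D$-firm. In a Hilbert space (1.4) is the usual inverse-strong monotonicity, and (1.3) with $\beta_n=0$ converges weakly as soon as (1.1) is solvable (see [19]). In contrast, every convergence theorem of [16] assumes or implies

$$A^{-1}0\cap C\ne\emptyset.\tag{1.5}$$

So does the theorem of Iiduka and Takahashi [14]. Bùi and Combettes [5] dispense with (1.5) for monotone operators that satisfy a different, three-point inequality. This leaves the question whether the Banach space substitutes for inverse-strong monotonicity in [6,16] make (1.1) tractable when (1.5) fails.

We answer it with the simplest operators that satisfy (1.4), namely

$$A=g'-g'\circ\Pi_E,\qquad E\text{ an affine subspace}.\tag{1.6}$$

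Here (1.1) asks for a fixed point of $\Pi_C\Pi_E$, and (1.5) says that $C$ meets $E$, which is the case treated by Bregman [4].

Several positive results cover disjoint sets in finite dimensions. Orthogonal projections onto two affine subspaces converge to a closest pair [9], and Kaczmarz's method converges to a limit cycle [20]. Iterative proportional fitting with two marginals has at most two accumulation points [11]. Under suitable assumptions, alternating a left and a right Bregman projection minimizes the distance between the sets [3]. On the negative side, cycles of three or more orthogonal projections have no variational characterization [1]. For the entropic row-action method MART [12], Byrne [7] records the existence of a limit cycle in the inconsistent case as an open question.

Call a differentiable, strictly convex, supercoercive function on $\mathbb R^d$ a *kernel*, and put $g_N(x)=\sum_{i=1}^Ng(x_i)$ on $(\mathbb R^d)^N$. Taking $A$ as in (1.6) and $C$ affine, we prove the following.

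- If the kernel $g$ is quadratic, then (1.1) for $g_N$ is a linear system. For every other kernel, solving it approximately is PPAD-hard when $N$ is part of the input (Theorem 3.1). The same is true for $\frac12\|\cdot\|^2$ on $\ell_p^N$, $1<p<\infty$, $p\ne2$ (Theorem 3.2).
- For every nonquadratic kernel and suitable $N$, the map $\Pi_C\Pi_E$ approximates, in suitable coordinates and on a given compact set, an Euler step of any continuous vector field (Theorem 3.3). In $\ell_p^N$, $p\neq2$, it approximates any $C^1$ map (Theorem 3.4).
- Consequently (1.3) can diverge for all $\alpha\in(0,1]$ although (1.1) is solvable (Corollaries 3.1 and 3.2), and Byrne's question has a negative answer (Corollary 3.3).

The first statement concerns all algorithms: a polynomial-time method would also compute Nash equilibria of two-player games in polynomial time [8,17]. The other statements are unconditional. We make no claim about operators that are in addition monotone.

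The hardness proof rests on one observation. The multiplier of the Bregman projection onto a line in the plane can change when the projected point moves parallel to the line. This allows one variable to act on another with no reaction in return, and a circuit can be built from such couplings.

## 2 Preliminaries

From now on all spaces are finite-dimensional, $|\cdot|$ is the Euclidean norm, and scalar functions act on vectors coordinatewise. *Quadratic* means a polynomial of degree two.

The derivative of a kernel $g$ is a homeomorphism with inverse $g^{*\prime}$. Put
$$D_g(y,x)=g(y)-g(x)-\langle g'(x),y-x\rangle,\qquad \Pi_Cx=\arg\min_{y\in C}D_g(y,x).$$
For an affine subspace $E$,

$$y=\Pi_Ex\iff y\in E\ \text{ and }\ g'(x)-g'(y)\perp E-E.\tag{2.1}$$

If $Y$ is a smooth, strictly convex normed space, then $g=\frac12\|\cdot\|_Y^2$ is a kernel whose derivative is the duality mapping $J$. It is quadratic exactly when $Y$ is Euclidean, and $g_N$ is half the squared norm of $\ell_2^N(Y)$. Being finite-dimensional, these spaces satisfy all the geometric assumptions of [16].

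Following [16], $A_\alpha$ is *strongly nonexpansive* on a set if there is $\lambda>\alpha$ such that, for all $x,y$ in that set,

$$D_g(A_\alpha x,A_\alpha y)+\alpha(\lambda-\alpha)D_g\big(g^{*\prime}(Ax),g^{*\prime}(Ay)\big)\le D_g(x,y).\tag{2.2}$$

**Lemma 2.1** *Let $g$ be a kernel and let $A$ be given by (1.6). Then $A_1=\Pi_E$, $A^{-1}0=E$, and (1.4) holds on the whole space with $\alpha=1$. For nonempty closed convex $C$, the set $VI(C,A)$ is the fixed point set of $\Pi_C\Pi_E$. If $C=a+\operatorname{ran}M$ for a matrix $M$, it equals $\{x\in C: M^TAx=0\}$.*

*Proof* The first two claims follow from (1.2) and the injectivity of $g'$. By (2.1), all values of $A$ annihilate $E-E$, so the left side of (1.4) is zero. Finally, (1.1) is the optimality condition for $x=\Pi_C(\Pi_Ex)$. □

In what follows $A$ always denotes the operator (1.6). We write $x(s)=a+Ms$ for the parametrization of an affine subspace $C$.

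**Lemma 2.2** *Let $g$ be a nonquadratic kernel on $\mathbb R^d$. There are $a_0,w_0\in\mathbb Q^d$ such that $h(z)=g(a_0+zw_0)$ is a nonquadratic kernel on $\mathbb R$. Let $\iota(z)=(a_0+z_iw_0)_{i\le N}$, with linear part $\iota_0$. Then, for all $z\in\mathbb R^N$ and affine $E\subset\mathbb R^N$,*
$$\Pi_{\iota E}^{g_N}(\iota z)=\iota\,\Pi_E^{h_N}z,\qquad \iota_0^T\,g_N'(\iota z)=h_N'(z).$$

*Proof* If no such line existed, the third differences $\Delta_w^3g(a)$ would vanish for all rational $a,w$, and hence for all $a,w$. Every mollification of $g$ would then be a polynomial of degree at most two, and so would $g$. The two identities follow from $h_N=g_N\circ\iota$. □

Thus it suffices to construct examples for a kernel $h$ on $\mathbb R$. Put $\psi=(h')^{-1}$ and
$$H_b=\{y\in\mathbb R^2:y_1-y_2=2b\}.$$
For $b,s,e\in\mathbb R$, let $r_b(s,e)$ be the unique solution $r$ of

$$\psi\big(h'(e+s)-r\big)-\psi\big(h'(e-s)+r\big)=2b.\tag{2.3}$$

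The left side is a decreasing homeomorphism of $\mathbb R$ in $r$, and it is strictly increasing in $s$. Hence $r_b(s,e)$ is continuous in $(b,s,e)$, is strictly increasing in $s$, and vanishes at $s=b$. As a function of $b$ it is a homeomorphism of $\mathbb R$. By (2.1), the operator (1.6) for the kernel $h_2$ and the line $H_b$ satisfies

$$A(e+s,e-s)=r_b(s,e)\,(1,-1).\tag{2.4}$$

**Lemma 2.3** *If $h$ is not quadratic, there are $b\in\{0,1\}$ and $s_*\in\mathbb R$ such that $r_b(s_*,\cdot)$ is not a polynomial.*

*Proof* We have $2r_0(s,e)=h'(e+s)-h'(e-s)$. Suppose this is a polynomial in $e$ for $s=1$ and for $s=\sqrt2$. Then there is a polynomial $q$ such that $h'-q$ has period $2$. The difference of $h'-q$ with step $2\sqrt2$ is a bounded polynomial, hence a constant. This constant is $0$ because $h'-q$ is bounded. So $h'-q$ has two incommensurable periods and is constant. Therefore $h'$ is a polynomial, of odd degree $m\ge3$.

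In this case take $b=1$ and $s_*=0$, and write $\Pi_{H_1}(e,e)=(t+1,t-1)$ with $t=t(e)$. Then
$$P(t):=h'(t+1)+h'(t-1)=2h'(e),$$
$$Q(t):=h'(t+1)-h'(t-1)=-2r_1(0,e).$$
The degree of the field extension $\mathbb R(t)/\mathbb R(P,Q)$ divides both $\deg P=m$ and $\deg Q=m-1$. Hence $t$ is a rational function of $P(t)$ and $Q(t)$.

If $r_1(0,\cdot)$ were a polynomial, $t(e)$ would therefore be a rational function. The identity $P(t(e))=2h'(e)$ excludes finite poles and forces degree one. Comparing its two leading coefficients gives $t(e)=e$. The second difference of $h'$ would then vanish, contrary to $m\ge3$. □

**Proposition 2.1** *If $h$ is not quadratic, there are rational $b,b'$ such that*
$$R(s,e)=r_b(s,e)+r_{b'}(s,0)$$
*has the following properties.*

*(i) For each $e$, the function $R(\cdot,e)$ has exactly one zero $\sigma(e)$, which lies between $b$ and $b'$.*

*(ii) For each $\delta>0$ there is $\varepsilon>0$ such that, for all $s,e\in\mathbb R$, $|R(s,e)|\le\varepsilon$ implies $|s-\sigma(e)|\le\delta$.*

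*(iii) The function $\sigma$ is continuous and not constant.*

*Proof* Both summands of $R$ increase strictly in $s$, and they vanish at $b$ and $b'$ respectively. This gives (i), and also
$$|R(s,e)|\ge|r_{b'}(s,0)-r_{b'}(\sigma(e),0)|.$$
Since $\sigma(e)$ stays in a compact interval, (ii) follows. In turn, (ii) and the continuity of $R$ show that $\sigma$ is continuous.

So far $b$ and $b'$ were arbitrary. Take $b$ and $s_*$ from Lemma 2.3, and pick $e_0,e_1$ with $r_b(s_*,e_0)<r_b(s_*,e_1)$. Choose a rational $b'$ for which $-r_{b'}(s_*,0)$ lies strictly between these two values. Then $\sigma(e_1)<s_*<\sigma(e_0)$. □

We need two approximation results. The second is a weighted form of Hornik's theorem [13], and its proof follows his argument.

**Lemma 2.4** ([15]) *If $\varrho\colon\mathbb R\to\mathbb R$ is continuous and not a polynomial, then the functions $\varrho\circ e$, with $e\colon\mathbb R^k\to\mathbb R$ affine, span a dense subspace of $C(Q)$ for every compact $Q\subset\mathbb R^k$.*

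**Lemma 2.5** *Let $\sigma\colon\mathbb R\to\mathbb R$ be bounded, continuous and not constant, and let $\tau(u)=\min\{1,\max\{0,u\}\}$. There are rationals $c_l,w_l,w_l'$ $(1\le l\le L)$ and $\delta>0$ such that*

$$\Big|\tau(u)-\sum_{l=1}^Lc_l\,\sigma\big(\rho(w_lu+w_l')\big)\Big|\le\frac{1+|u|}{200}\qquad(u\in\mathbb R,\ |\rho-1|\le\delta).\tag{2.5}$$

*Proof* Let $\mathcal F$ be the space of continuous $f$ with $f(u)/(1+|u|)\to0$ at infinity, normed by $\sup|f(u)|/(1+|u|)$. The map $(w,w')\mapsto\sigma(w\,\cdot+w')$ is continuous into $\mathcal F$. It is therefore enough to show that its range spans a dense subspace.

Otherwise the Hahn–Banach and Riesz theorems give a nonzero finite measure that annihilates the range. Its convolution with a Gaussian is a nonzero $f\in L^1(\mathbb R)$ with $\int\sigma(wu+w')f(u)\,du=0$ for all $w,w'$. So the convolution of $\sigma$ with every dilate $f(\cdot/w)$, $w\neq0$, vanishes.

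The Fourier transforms of these dilates have no common zero except possibly $0$. By [18, Theorem 9.3], if $\sigma\in L^\infty$ and $\sigma*f=0$ for all $f$ in a subspace of $L^1$, then $\hat\sigma$ is supported in the common zeros of the $\hat f$. Hence $\sigma$ is a polynomial. Being bounded, it is constant, a contradiction. □

An instance of Pure-Circuit consists of a finite set of nodes and a set of gates, each involving three distinct nodes. Every node is an output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$ subject to two rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Lemma 2.6** ([10]) *Finding a solution of Pure-Circuit is PPAD-complete.*

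As in [10], we represent the gates by thresholds.

**Proposition 2.2** *Let $\sigma$ be bounded, continuous and not constant. There are $\delta>0$, an integer $L$ and a finite set of rationals with the following property. From an instance of Pure-Circuit one can compute, in polynomial time, affine functions $e_1,\dots,e_k$ on $\mathbb R^k$, each with at most $2L+1$ nonzero coefficients taken from that set. A solution of the instance can be computed in polynomial time from any $s\in\mathbb Q^k$ that satisfies*

$$|s_i-\sigma(\rho\,e_i(s))|\le\delta\qquad(1\le i\le k)\tag{2.6}$$

*for some $\rho$ with $|\rho-1|\le\delta$.*

*Proof* Take the data of Lemma 2.5, and decrease $\delta$ so that $\delta\sum|c_l|\le1/200$. For each node $v$ introduce variables $s_{v,1},\dots,s_{v,L}$ and put $z_v=\sum_lc_ls_{v,l}$.

For a NOR gate with inputs $v',v''$ and output $v$, put $u_v=2-3(z_{v'}+z_{v''})$. For a PURIFY gate with input $v$ and outputs $v',v''$, put $u_{v'}=4z_v-1$ and $u_{v''}=4z_v-2$. Define $e_{v,l}=w_lu_v+w_l'$.

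Suppose that (2.6) holds, and let $Z=\max_v|z_v|$. Since $|u_v|\le2+6Z$, inequality (2.5) gives
$$|z_v-\tau(u_v)|\le(4+6Z)/200\qquad\text{for all }v.$$
Hence $Z\le1+(4+6Z)/200$, so $Z<2$ and $|z_v-\tau(u_v)|<0.1$.

Label $v$ by $0$ if $z_v\le0.1$, by $1$ if $z_v\ge0.9$, and by $\bot$ otherwise. Then $z_v>-0.1$ for every $v$. Moreover, $u_v\le0$ forces the label $0$, and $u_v\ge1$ forces the label $1$.

At a NOR gate, two inputs labelled $0$ give $u_v\ge1.4$, and one input labelled $1$ gives $u_v\le-0.4$. At a PURIFY gate, $z_v\ge\frac12$ gives $u_{v'}\ge1$, and $z_v\le\frac12$ gives $u_{v''}\le0$. Both $u_{v'}$ and $u_{v''}$ are negative if $z_v\le0.1$, and both exceed $1$ if $z_v\ge0.9$. So all gates are satisfied. □

The last preliminary result concerns power functions and the entropy. For $1\le p<\infty$ and $z>0$ put
$$\vartheta(z)=\int_1^zu^{p-2}\,du,\qquad\gamma(z)=z+\vartheta(z).$$
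Let $Q\subset\mathbb R^k$ and $Q'\subset(0,\infty)^l$ be compact cubes. Call affine functions $\xi(s)=b+\langle u,s\rangle$ and $\tilde\xi(t)=\tilde b+\langle\tilde u,t\rangle$ an *admissible pair* if $\xi(Q)$ and $\tilde\xi(Q')$ are disjoint subsets of $(0,\infty)$. The *field* of the pair is the map
$$(s,t)\mapsto\big(\vartheta(\xi(s))-\vartheta(\tilde\xi(t))\big)\,(u,\tilde u)\in\mathbb R^k\times\mathbb R^l.$$

**Proposition 2.3** *Let $1\le p<\infty$ and $p\ne2$. For all matrices $V,W$ and vectors $w$ of matching sizes, the map*

$$(s,t)\mapsto\big(s-Vt,\ Ws+w-\gamma(t)\big)\tag{2.7}$$

*is a limit in $C^1(Q\times Q')$ of finite sums of fields of admissible pairs.*

*Proof* Let $\mathcal K$ be the closure of the set of such sums. Multiplying a pair by $\rho>0$ multiplies its field by $\rho^p$, so $\mathcal K$ is a convex cone.

Let $b\ne\tilde b$ be positive. For small $\delta>0$ the pair with slopes $\delta u,\delta\tilde u$ is admissible, and in $C^1$ its field equals
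$$\delta\big(\vartheta(b)-\vartheta(\tilde b)\big)(u,\tilde u)+\delta^2\big(b^{p-2}\langle u,s\rangle-\tilde b^{p-2}\langle\tilde u,t\rangle\big)(u,\tilde u)+O(\delta^3).$$
Dividing by $\delta$ shows that $\mathcal K$ contains all constants. We may therefore cancel the first term and divide by $\delta^2$, so $\mathcal K$ contains the coefficient of $\delta^2$.

Because $p\ne2$, the ratio $(b/\tilde b)^{p-2}$ can tend to $\infty$ or to $0$. Hence
$$\langle u,s\rangle(u,\tilde u)\in\mathcal K,\qquad-\langle\tilde u,t\rangle(u,\tilde u)\in\mathcal K.$$
Sums of fields of the first kind with $\tilde u=0$ give $(s,0)$. Replacing $(u,\tilde u)$ by $(\delta u,\tilde u/\delta)$ and letting $\delta\to0$ gives $\langle u,s\rangle(0,\tilde u)$, and sums of these give $(0,Ws)$. In the same way the second kind gives $(0,-t)$ and $(-Vt,0)$.

Finally, take for $\xi$ a large constant and $\tilde\xi(t)=t_i$, and sum over $i$. This gives $(0,-\vartheta(t))$ up to a constant. Adding these elements of $\mathcal K$ yields (2.7). □

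## 3 Hardness and divergence theorems

The *two-subspace problem with tolerance $\varepsilon$* is the following. The input consists of $N$ and rational parametrizations of two affine subspaces $C=a+\operatorname{ran}M$ and $E$, with the promise that $VI(C,A)\ne\emptyset$. The output is a rational vector $s$ with

$$\|M^TAx(s)\|_\infty\le\varepsilon.\tag{3.1}$$

In the instances below, all entries of the parametrizations belong to a finite set that does not depend on $N$. Thus the tolerance is not an artefact of scaling.

**Theorem 3.1** *Let $g$ be a kernel on $\mathbb R^d$, and equip $(\mathbb R^d)^N$ with $g_N$. If $g$ is quadratic, then $VI(C,A)$ is the solution set of a consistent linear system. Otherwise there is $\varepsilon>0$, independent of $N$, for which the two-subspace problem is PPAD-hard.*

*Proof* For quadratic $g$, the equations $M^TAx(s)=0$ are the normal equations for minimizing the distance from $x(s)$ to $E$ in the Euclidean norm defined by $g_N''$.

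Let $g$ be nonquadratic. By Lemma 2.2 we may replace it by a nonquadratic kernel $h$ on $\mathbb R$. Take $b,b',R,\sigma$ from Proposition 2.1. Given an instance of Pure-Circuit, take $\delta$ and $e_1,\dots,e_k$ from Proposition 2.2. Put $N=4k$ and

$$x(s)=\big(e_i(s)+s_i,\ e_i(s)-s_i,\ s_i,\ -s_i\big)_{i=1}^k,\qquad E=(H_b\times H_{b'})^k.\tag{3.2}$$

The projection $\Pi_E$ acts separately on consecutive pairs of coordinates. By (2.4), each such pair of $Ax(s)$ is a multiple of $(1,-1)$. The coefficients of the $e_i$ enter $M$ only in the direction $(1,1)$, so they cancel in the pairing:

$$\big(M^TAx(s)\big)_i=2R\big(s_i,e_i(s)\big).\tag{3.3}$$

The map $s\mapsto(\sigma(e_i(s)))_i$ is bounded and continuous, so it has a fixed point by Brouwer's theorem. By (3.3), $VI(C,A)\ne\emptyset$.

Choose $\varepsilon$ for $\delta$ by Proposition 2.1(ii). Then (3.1) implies (2.6) with $\rho=1$, and so it yields a solution of the circuit. Lemma 2.6 completes the proof. □

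Evaluating $A$ on these instances only requires solving the scalar monotone equations (2.3), independently of one another. The theorem covers $\ell_2^N(Y)$ for every finite-dimensional, smooth, strictly convex, non-Euclidean $Y$. The squared norm of $\ell_p^N$ is not a sum over coordinates and needs a further argument.

**Theorem 3.2** *Let $1<p<\infty$ and $p\ne2$. There is $c>0$ such that the two-subspace problem for $\frac12\|\cdot\|^2$ on $\ell_p^N$, with tolerance $c/N$, is PPAD-hard. This remains true when $C$ is required to be a linear subspace.*

*Proof* Let $h(z)=|z|^p/p$, so that $Jx=\|x\|^{2-p}h'(x)$ for $x\neq0$. We homogenize (3.2). Add a variable $s_0$, and replace $e_i$ by the linear function $\bar e_i$ obtained by multiplying its constant term by $s_0$. Add the two coordinates $(s_0,-s_0)$ to $x(s)$ and the factor $H_1$ to $E$. Now $C$ is linear.

Let $F(s)$ denote $M^TAx(s)$ computed with the kernel $h_N$. Since $h'$ is odd, $r_b(u,0)=h'(u)-h'(b)$ for all $b$ and $u$. As in (3.3),

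$$F_0(s)=2\big(h'(s_0)-1\big),\qquad F_i(s)=2R\big(s_i,\bar e_i(s)\big)\quad(i\ge1).\tag{3.4}$$

From here on $A$ and $\Pi_E$ refer to $\frac12\|\cdot\|^2$.

We first check the promise. As before, $F$ has a zero $s$ with $s_0=1$. Put $x=x(s)$ and $y=\Pi_E^{h_N}x$. Then $h'(x)-h'(y)$ annihilates both $C$ and $E-E$. A positive multiple $x'$ of $x$ satisfies $Jx'=\|y\|^{2-p}h'(x)$. So $Jx'-Jy$ annihilates the same subspaces, and $x'\in VI(C,A)$.

Now let $s$ satisfy (3.1) with $\varepsilon=c/N$, where $c\le1$. Put $x=x(s)$ and $y=\Pi_Ex$. The factor $H_1$ ensures $\|y\|\ge1$. Choose $\theta>0$ with $Jx=\|y\|^{2-p}h'(\theta x)$, and let $\tilde s=\theta s$. Then
$$Ax=\|y\|^{2-p}\big(h'(x(\tilde s))-h'(y)\big).$$
By (2.1) we get $y=\Pi_E^{h_N}x(\tilde s)$, and hence

$$\|F(\tilde s)\|_\infty\le(c/N)\,\|y\|^{p-2}.\tag{3.5}$$

Let $B=\max\{1,|b|,|b'|\}$ and $S=\max\{B,\|\tilde s\|_\infty\}$. Below, $K_1,K_2,\dots$ depend only on $p$. The coordinates of $x(\tilde s)$ are bounded by $K_1S$. On each pair of coordinates, $\Pi_E^{h_N}$ preserves the sum of the two values of $h'$ and produces two numbers at distance at most $2B$. So the coordinates of $y$ are bounded by $K_1S+2B$, and $\|y\|\le K_2N^{1/p}S$.

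If $|\tilde s_i|>B$, the two summands of $R$ in (3.4) have the same sign. Together with (3.5) this gives
$$2\big(S^{p-1}-B^{p-1}\big)\le\|F(\tilde s)\|_\infty\le cK_3\,S^{\max\{p-2,\,0\}}.$$
It follows that $S\le K_4$ and $\|F(\tilde s)\|_\infty\le cK_5$.

As $c\to0$, (3.4) and Proposition 2.1(ii) show that $\rho:=\tilde s_0\to1$ and $\tilde s_i-\sigma(\bar e_i(\tilde s))\to0$, uniformly in $i$ and in the instance. For small $c$ we may thus form the rational vector $\hat s=(s_i/s_0)_{i\ge1}$. It satisfies
$$\hat s_i=\tilde s_i/\rho,\qquad \bar e_i(\tilde s)=\rho\,e_i(\hat s).$$
Since $|\tilde s_i|\le K_4$, the vector $\hat s$ satisfies (2.6) once $c$ is small enough. It therefore yields a solution of the circuit. □

We turn to the behaviour of the iteration itself.

**Lemma 3.1** *Let $g$ be a kernel, let $C=a+\operatorname{ran}M$ with $M$ injective on $\mathbb R^k$, and let $c>0$. Put*

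$$\chi(u)=cM^T\big(g'(u)-g'(a)\big).\tag{3.6}$$

*Then $\chi\circ\Pi_C=\chi$, and $\chi$ maps $C$ homeomorphically onto $\mathbb R^k$. It conjugates $\Pi_C\Pi_E|_C$ to the map $T$ given by*

$$T\chi(x)=\chi(\Pi_Ex)=\chi(x)-cM^TAx\qquad(x\in C).\tag{3.7}$$

*If $\{x_n\}$ is generated by (1.3), then $\zeta_n=\chi(x_n)$ satisfies*

$$\zeta_{n+1}=(1-\beta_n)T_\alpha\zeta_n+\beta_nT_\alpha\zeta_{n-1},\qquad T_\alpha=(1-\alpha)I+\alpha T.\tag{3.8}$$

*Proof* The identity $\chi\circ\Pi_C=\chi$ follows from (2.1), and it gives (3.7). The map $s\mapsto\chi(x(s))$ is the derivative of a kernel on $\mathbb R^k$, hence a homeomorphism. For (3.8), note that $\chi(u)$ is an affine function of $g'(u)$ and that $g'(A_\alpha x)=(1-\alpha)g'(x)+\alpha g'(\Pi_Ex)$. □

**Lemma 3.2** *Identify $\mathbb R^2$ with $\mathbb C$. Let $K=\{|\zeta|\le2\}$ and $f_0(\zeta)=(1+\mathrm i-|\zeta|^2)\zeta$. Let $0\le\bar\beta<1$ and $0<\eta\le(1-\bar\beta)^2/600$. Suppose that $T$ is continuous and*
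$$|T\zeta-\zeta-\eta f_0(\zeta)|\le\eta/10\quad\text{on }K.$$
*Then $T$ maps $K$ into itself and has a fixed point in $K$, but none in the annulus $K_0=\{\frac12\le|\zeta|\le2\}$. If $\alpha\in(0,1]$, $\beta_n\in[0,\bar\beta]$ and $\zeta_0=\zeta_1\in K_0$, then the sequence (3.8) stays in $K_0$ and does not converge.*

*Proof* Write $T_\alpha=I+\kappa v$ with $\kappa=\alpha\eta$ and $|v-f_0|\le\frac1{10}$. Then $|v|\le7$ on $K$ and $|v|\ge\frac25$ on $K_0$. Moreover,
$$\langle v(\zeta),\zeta\rangle\ge\tfrac1{10}\ \text{ if }\tfrac12\le|\zeta|\le\tfrac34,\qquad\langle v(\zeta),\zeta\rangle\le-2\ \text{ if }\tfrac32\le|\zeta|\le2.$$
Since $\kappa\le1/600$, it follows that $T_\alpha K\subset K$ and that $|T_\alpha\zeta|^2\ge\frac14+\frac\kappa5$ on $K_0$. Brouwer's theorem gives the fixed point, and by convexity $\zeta_n\in K$ for all $n$.

Next, (3.8) can be written as

$$\zeta_{n+1}-\zeta_n=-\beta_n(\zeta_n-\zeta_{n-1})+\kappa\big((1-\beta_n)v(\zeta_n)+\beta_nv(\zeta_{n-1})\big).\tag{3.9}$$

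By induction $|\zeta_n-\zeta_{n-1}|\le7\kappa/(1-\bar\beta)$, so $|T_\alpha\zeta_n-T_\alpha\zeta_{n-1}|\le21\kappa/(1-\bar\beta)$. If $\zeta_{n-1},\zeta_n\in K_0$, we obtain
$$|\zeta_{n+1}|^2\ge\frac14+\frac\kappa5-\frac14\Big(\frac{21\kappa}{1-\bar\beta}\Big)^2\ge\frac14.$$
So the sequence stays in $K_0$. By (3.9), a limit would be a zero of $v$ in $K_0$, and there is none. □

**Theorem 3.3** *Let $g$ be a nonquadratic kernel on $\mathbb R^d$. Let $f\colon\mathbb R^k\to\mathbb R^k$ be continuous, $K\subset\mathbb R^k$ compact and $\varepsilon>0$. Then there are $N$, affine subspaces $C,E\subset(\mathbb R^d)^N$ with $\dim C=k$, coordinates (3.6) for $g_N$, and $\eta\in(0,\varepsilon)$ such that*
$$|T\zeta-\zeta-\eta f(\zeta)|\le\eta\varepsilon\qquad(\zeta\in K).$$

*Proof* By Lemma 2.2 we may again work with a kernel $h$ on $\mathbb R$. Let $Q$ be a compact cube with $K$ in its interior. By Lemmas 2.3 and 2.4 there are affine functions $e_1,\dots,e_L$ and vectors $u_1,\dots,u_L\in\mathbb R^k$ such that

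$$\Big|f(s)+\sum_{l=1}^Lr_b\big(\mu_l(s),e_l(s)\big)u_l\Big|<\frac\varepsilon2\qquad(s\in Q)\tag{3.10}$$

holds with $\mu_l\equiv s_*$. By continuity it also holds with $\mu_l(s)=s_*+\delta\langle u_l,s\rangle$ for some $\delta>0$. Fix this $\delta$.

Let $m\ge1$ be an integer and $\delta'>0$. Let the coordinates of $x(s)$ be the $L$ pairs $(e_l+\mu_l,\,e_l-\mu_l)(s)$, followed by the $km$ numbers
$$i/m+\delta's_j\qquad(0\le i<m,\ 1\le j\le k).$$
Put $E=H_b^L\times\mathbb R^{km}$. Then $M$ is injective, and (2.4) gives

$$M^TAx(s)=2\delta\sum_lr_b\big(\mu_l(s),e_l(s)\big)u_l.\tag{3.11}$$

Take $c^{-1}=m\delta'^2(h'(1)-h'(0))$ in (3.6), and put $G(s)=\chi(x(s))$ and $\eta=2\delta c$. The first $2L$ coordinates contribute $O(c)$ to $G$ on $Q$, and the others form Riemann sums. Hence, as $m\to\infty$, uniformly on $Q$,
$$G_j(s)\to\frac{\int_0^1\big(h'(u+\delta's_j)-h'(u)\big)du}{\delta'\,(h'(1)-h'(0))}=\frac{\int_0^{\delta's_j}\big(h'(1+u)-h'(u)\big)du}{\delta'\,(h'(1)-h'(0))}.$$
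The right side tends to $s_j$ uniformly as $\delta'\to0$. So, choosing first $\delta'$ and then $m$, we can make both $\eta$ and $\sup_Q|G(s)-s|$ arbitrarily small.

For $\zeta\in K$, Brouwer's theorem applied to $s\mapsto\zeta+s-G(s)$ then gives $s\in Q$ with $G(s)=\zeta$. By uniform continuity we may also ensure $|f(s)-f(\zeta)|\le\varepsilon/2$. The claim now follows from (3.7), (3.10) and (3.11). □

**Corollary 3.1** *A kernel $g$ is quadratic if and only if $(\Pi_C\Pi_E)^nx$ converges for every $N$, all affine $C,E\subset(\mathbb R^d)^N$ with $VI(C,A)\ne\emptyset$, and every $x\in C$.*

*If $g$ is not quadratic and $\bar\beta\in[0,1)$, one can choose such $C,E$ with $\dim C=2$ and a nonempty relatively open set of starting points $x_0=x_1$ with the following property. For all $\alpha\in(0,1]$ and $\beta_n\in[0,\bar\beta]$, the sequence (1.3) is bounded, diverges, and has no cluster point in $VI(C,A)$.*

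*Proof* For quadratic $g$ the projections are orthogonal, and convergence is the theorem of Cheney and Goldstein [9]. Otherwise apply Theorem 3.3 to $f_0$ with $\varepsilon=(1-\bar\beta)^2/600$, and use Lemmas 2.1, 3.1 and 3.2. □

In $\ell_p^N$ the simulated map need not be close to the identity, and (2.2) can be arranged as well.

**Theorem 3.4** *Let $1<p<\infty$ and $p\ne2$. Let $f\colon\mathbb R^k\to\mathbb R^k$ be of class $C^1$, $K\subset\mathbb R^k$ compact and $\varepsilon>0$. Then there are $N$, disjoint affine subspaces $C,E\subset\ell_p^N$ with $\dim C=k$, and coordinates (3.6) for $g=\frac12\|\cdot\|^2$, such that:*

*(i) $T$ is of class $C^1$ near $K$, and $|T-f|+\|T'-f'\|<\varepsilon$ on $K$;*

*(ii) $A_1$ is strongly nonexpansive on a compact convex set $C_0\subset C$ with $\chi(C_0)\supset K$.*

*Proof* Let $Q$ be a compact cube containing $0$ and $K$ in its interior. Let $\gamma$ be as in Proposition 2.3.

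*Step 1: approximation of $f$.* The inverse $\omega$ of $\gamma$ is analytic on an interval that is unbounded above. It is not a polynomial. Indeed, for $p>2$ it is unbounded and $\omega(z)=o(z)$ at infinity. For $p<2$ it satisfies $\omega(z)/z\to1$ but is not affine. Hence there is a point $z_0$ at which no derivative of $\omega$ vanishes. Put $t_0=\omega(z_0)>0$ and $B=1+\max_{[t_0/2,\,2t_0]}\gamma'$.

We use the differentiation argument of [15]. For a multi-index $\nu$,
$$\partial_u^\nu\,\omega(z_0+\langle u,s\rangle)\big|_{u=0}=\omega^{(|\nu|)}(z_0)\,s^\nu.$$
Approximate $f$ by a polynomial map in $C^1(Q)$, and replace these derivatives by difference quotients. The number $l$ of slopes $u$ that occur stays fixed while the slopes tend to $0$. We thus find matrices $V,W$ such that, with $w=(z_0,\dots,z_0)$, the map $t^*(s)=\omega(Ws+w)$ sends $Q$ into the interior of $Q'=[t_0/2,2t_0]^l$ and satisfies

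$$\|Vt^*-f\|_{C^1(Q)}<\varepsilon/2,\qquad\sup_Q\|t^{*\prime}\|^2<1/(4B).\tag{3.12}$$

*Step 2: the subspaces.* By Proposition 2.3, choose admissible pairs $(\xi_i,\tilde\xi_i)$ whose fields have a sum close to (2.7). For large $\Lambda$ put
$$x(s)=\big((\xi_i(s))_i,\ \Lambda,\ 2\Lambda\big),\qquad y(t)=\big((\tilde\xi_i(t))_i,\ 2\Lambda,\ \Lambda\big).$$
These maps parametrize disjoint affine subspaces $C$ and $E$. Denote their linear parts by $M$ and $\tilde M$. With $\Lambda_1=\|(\Lambda,2\Lambda)\|_p$ and $c=\Lambda_1^{p-2}/(p-1)$, define
$$\Phi(s,t)=cM^T\big(Jx(s)-Jy(t)\big),\qquad\Psi(s,t)=c\tilde M^T\big(Jx(s)-Jy(t)\big).$$

As $\Lambda\to\infty$, both $\|x(s)\|/\Lambda_1$ and $\|y(t)\|/\Lambda_1$ tend to $1$ in $C^1$. So the $i$th coordinate of $c(Jx(s)-Jy(t))$ tends to $\vartheta(\xi_i(s))-\vartheta(\tilde\xi_i(t))$ in $C^1(Q\times Q')$. The last two coordinates do not contribute to $\Phi$ or $\Psi$. Hence $(\Phi,\Psi)$ can be made arbitrarily close to (2.7) in $C^1(Q\times Q')$. Moreover, for large $\Lambda$ no coordinate of $Jx(s)-Jy(t)$ vanishes on $Q\times Q'$.

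*Step 3: the map $T$.* The second component of (2.7) vanishes at $t=t^*(s)$, and its derivative in $t$ is uniformly negative definite. By the implicit function theorem, once the approximation is close enough, $\Psi(s,\cdot)$ has a unique zero $t(s)\in Q'$, and $t$ is as close to $t^*$ in $C^1(Q)$ as we wish. By (2.1), $\Pi_Ex(s)=y(t(s))$.

Furthermore,
$$G(s):=\chi(x(s))=\Phi(s,t)-\Phi(0,t),\qquad\chi(y(t))=-\Phi(0,t).$$
These maps are $C^1$-close to $s$ and to $Vt$, respectively. In particular $M$ is injective, $G(Q)\supset K$, and $G^{-1}$ is $C^1$-close to the identity near $K$. By (3.7), $T=\chi\circ y\circ t\circ G^{-1}$ near $K$. So (i) follows from (3.12).

*Step 4: inequality (2.2).* Let $C_0=x(Q)$. The functions $cg(x(s))$ and $cg(y(t))$ have Hessians $\partial_s\Phi$ and $-\partial_t\Psi$. If the approximation is close enough, then $\partial_s\Phi\succeq\frac12I$, $-\partial_t\Psi\preceq BI$ and $\|t'\|^2\le1/(4B)$. For $s,\bar s\in Q$ we get
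$$cD_g\big(x(s),x(\bar s)\big)\ge\tfrac14|s-\bar s|^2,\qquad cD_g\big(A_1x(s),A_1x(\bar s)\big)\le\tfrac18|s-\bar s|^2.$$

By the end of Step 2, the Lipschitz map $s\mapsto Ax(s)$ sends $Q$ into a compact convex subset of an open orthant. There $g^*$ is of class $C^2$. Hence, for some constant $B'$,
$$D_g\big(J^{-1}Ax(s),J^{-1}Ax(\bar s)\big)=D_{g^*}\big(Ax(\bar s),Ax(s)\big)\le B'|s-\bar s|^2.$$
So (2.2) holds on $C_0$ with $\alpha=1$ and $\lambda>1$ close to $1$. □

**Corollary 3.2** *Let $1<p<\infty$, $p\ne2$ and $\bar\beta\in[0,1)$. There are $N$, a two-dimensional compact convex set $C_0\subset\ell_p^N$ and a continuous operator $A$ with the following properties.*

*(i) Inequality (1.4) holds everywhere with $\alpha=1$, the map $A_1$ is strongly nonexpansive on $C_0$, and $VI(C_0,A)\ne\emptyset$.*

*(ii) For $x_0=x_1$ in a nonempty relatively open subset of $C_0$, the iteration (1.3) on $C_0$ diverges for all $\alpha\in(0,1]$ and $\beta_n\in[0,\bar\beta]$.*

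*In particular, hypothesis (1.5) in Theorem 3.2 and Corollary 3.3 of [16] cannot be replaced by solvability of the variational inequality.*

*Proof* Take $K$, $f_0$ and $\eta$ as in Lemma 3.2, and apply Theorem 3.4 with $f=I+\eta f_0$ and $\varepsilon=\eta/10$. By Lemmas 3.1 and 3.2, the iterates for the plane $C$ that start with $\chi(x_0)=\chi(x_1)\in K_0$ diverge and stay in $C_0$. Whenever $\Pi_Cz\in C_0$ we have $\Pi_{C_0}z=\Pi_Cz$, so these are also the iterates for $C_0$. A fixed point of $T$ in $K$ gives a point of $VI(C_0,A)$. □

Finally, consider a system $Pu=q$ in which all entries of $P$ and $q$ are positive. A step of MART for the row $P_i$ replaces a positive vector $u$ by
$$u_j\left(\frac{q_i}{\langle P_i,u\rangle}\right)^{P_{ij}/\max_lP_{il}},\qquad j=1,\dots,N.$$
Let $\mathcal S$ denote one sweep through all rows. Convergence to a limit cycle means that $\mathcal S^nu$ converges.

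Let $KL(z,u)=\sum_j\big(z_j\log(z_j/u_j)-z_j+u_j\big)$, and let $\Pi$ now denote the corresponding projections. We use the classical convergence theorem (see [7]). If the solution set $Z$ of the system contains a positive vector, then $\mathcal S^nu\to\Pi_Zu$ for every positive $u$, and $KL(z,\mathcal S^nu)$ is nonincreasing in $n$ for every nonnegative $z\in Z$.

The map $\Pi_Z$ is continuous from the positive orthant into itself, and it is characterized by (2.1) with $g'=\log$. Dini's theorem applied to $KL(\Pi_Zu,\mathcal S^nu)$, together with $KL(z,u)\ge|\sqrt z-\sqrt u|^2$, shows that the convergence is locally uniform in $u$.

**Corollary 3.3** *For some size of $P$ there is a nonempty open set of positive data $(P,q)$, each with the following properties. The sequence $\mathcal S^nu$ diverges for all $u$ in a nonempty open set of positive vectors. For some positive $u$ it is bounded and not asymptotically periodic.*

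*Proof* Let $k=1$ and $K=[-2,9]$. Choose a smooth $f\colon\mathbb R\to[-1,8]$ with
$$f(0)=f(3)=-1,\quad f(1)=f(2)=4,\quad f=\tfrac{15}2\text{ on }[5,6],\quad f=\tfrac{11}2\text{ on }[7,8].$$

Repeat Steps 1–3 of the proof of Theorem 3.4 with $p=1$, $\varepsilon=\frac14$ and $\log$ in place of $cJ$. In Step 2, replace the last two coordinates by the single coordinate $\Lambda-\sum_i\xi_i(s)$ for $x(s)$ and $\Lambda-\sum_i\tilde\xi_i(t)$ for $y(t)$. Its contribution to $(\Phi,\Psi)$ tends to $0$ in $C^1$ as $\Lambda\to\infty$.

We obtain a line $C$, an affine subspace $E$, the function $\chi(u)=M^T(\log u-\log x(0))$, and a compact segment $\Gamma\subset C$ of positive vectors, such that $\chi(\Gamma)=K$ and

$$|\chi(\Pi_C\Pi_Eu)-f(\chi(u))|<\tfrac14\tag{3.13}$$

on $\Gamma$. By continuity, (3.13) holds on a compact neighbourhood $\Omega$ of $\Gamma$ in the positive orthant. Since $\chi$ is injective on the positive part of $C$, it follows that $\Pi_C\Pi_E(\Omega)\subset\Gamma$.

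Both $C$ and $E$ lie in the hyperplane $\sum_ju_j=\Lambda$ and contain positive vectors. By including this equation and adding large multiples of it to the others, we describe each of them by a system with positive data. Let $(P,q)$ consist of $m$ copies of the system for $E$, followed by $m$ copies of the system for $C$. As $m\to\infty$, its sweep $\mathcal S$ tends to $\Pi_C\Pi_E$ uniformly on $\Omega$. For large $m$, therefore,

$$\mathcal S(\Omega)\subset\operatorname{int}\Omega,\qquad|\chi\circ\mathcal S-f\circ\chi|<\tfrac12\ \text{ on }\Omega.\tag{3.14}$$

These conditions persist under all small perturbations of $(P,q)$, and they imply both claims, as we now show.

If $u\in\operatorname{int}\Omega$ and $5<\chi(u)<6$, then $\chi(\mathcal S^nu)$ alternates between $[5,6]$ and $[7,8]$. This proves the first claim.

For the second, let $I_0=[0,1]$ and $I_1=[2,3]$. Call a path in $\Omega$ *long* if its image under $\chi$ contains $[0,3]$. The segment $\Gamma$ is long. For $i\in\{0,1\}$, every long path has a subpath whose image under $\chi$ is exactly $I_i$. By (3.14), $\mathcal S$ maps this subpath to a long path.

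Given any sequence $(i_n)$ of zeros and ones, repeating this argument produces nested closed subsegments of $\Gamma$. A point $u$ in their intersection satisfies $\chi(\mathcal S^nu)\in I_{i_n}$ for all $n$. If $(i_n)$ is not eventually periodic, then $\mathcal S^nu$ is not asymptotically periodic. □
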